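\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Pos}{\widetilde{P}os}
\DeclareMathOperator{\Tr}{Tr}

\title[Lifts of Nonnegative Polynomials]{Approximating Nonnegative Polynomials with Linear and Semidefinite Lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Erg\"ur proved that a polyhedral cone which approximates the nonnegative forms of degree $2d$ in $n$ variables within the ratio $c^d$ has $e^{\Omega(n/cd)}$ facets. We allow the approximation to be a projection of a polyhedron or of a spectrahedron, and we prove superexponential lower bounds. For fixed $c$ and $2\le d\le n^{o(1)}$, the smallest linear lift has size $n^{(1+o(1))(d-1)n/2}$. For $d\ge3$, the dimension of the smallest semidefinite lift lies between $n^{(1-o(1))(d-2)n/4}$ and $n^{(1+o(1))dn/4}$. So, as the degree grows, semidefinite programming saves a square root and no more. The main tool is a construction of almost band-limited square roots for Radon transforms of matrix valued functions.
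\end{abstract}

\maketitle

\section{Introduction}

Write $P_{n,2d}$ for the space of real forms of degree $2d$ in $n$ variables, and $Pos_{n,2d}$ for its cone of nonnegative elements. A small linear or semidefinite description of this cone would solve every instance of polynomial optimization on the sphere. In general there is no exact description of any size \cite{scheiderer}. This note is about the size of approximate descriptions.

Let $\sigma$ be the uniform probability measure on $S^{n-1}$, let $r=(x_1^2+\dots+x_n^2)^d$, and put
$$\Pos_{n,2d}:=\Big\{f\in Pos_{n,2d}:\int f\,d\sigma=1\Big\}.$$
For $\rho>1$, a \emph{$\rho$-approximation} is a convex body $K$ with
$$\Pos_{n,2d}-r\subseteq K\subseteq\rho\,(\Pos_{n,2d}-r).$$
The second inclusion says that the members of $K$ have mean zero and are at least $-\rho$ on the sphere. The first main theorem of Erg\"ur \cite{ergur} states that a polytope which is a $c^d$-approximation has at least $a_0e^{a_1n/cd}$ facets, with absolute constants $a_0,a_1$.

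A count of facets says nothing about programs with auxiliary variables or semidefinite constraints. Let $\mathcal C=\mathbb S_+^{h_1}\times\dots\times\mathbb S_+^{h_l}$ be a product of cones of positive semidefinite (PSD) matrices. A \emph{semidefinite lift} of $K$ over $\mathcal C$ expresses $K$ as a linear image of an affine section of $\mathcal C$. Its \emph{size} is $\dim\mathcal C=\sum_i h_i(h_i+1)/2$, the number of variables of the program. The lift is \emph{linear} if all $h_i=1$. A polytope with $s$ facets has a linear lift of size $s$. We denote by $s_1$ the least size of a linear lift of a $\rho$-approximation, and by $s_2$ the least size of a semidefinite lift of one.

For $d=1$ and fixed $\rho$, Fawzi \cite{fawzi} proved $s_1\ge e^{\Omega(\sqrt n)}$; see also \cite{song}. Lower bounds for approximate semidefinite lifts begin with Lee, Raghavendra and Steurer \cite{lrs}, and separable states are treated in \cite{ghr}. Exponential bounds were recently obtained by OpenAI \cite{openai} for matchings, and by Kothari and Lin \cite{kl} and Pelleriti and Pokutta \cite{pp} for constraint satisfaction. The last of these gives $e^{\Omega(n)}$ for problems on the cube $\{\pm1\}^n$, where size $2^n$ always suffices. On the sphere one can expect more. Aubrun and Szarek \cite{as} showed that a constant ratio approximation of the separable states on $\mathbb C^n\otimes\mathbb C^n$ by a polytope takes $e^{\Theta(n\log n)}$ vertices. The following example explains the parameter in our results.

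\begin{ex}[Forms with a Small Mean]
Fix $d>j$ and let $g\in\Pos_{n,2j}$. The form $x_1^{2d-2j}g$ has mean $O(n^{j-d})$, but it is comparable to $g$ on the part of the sphere where $x_1^2\ge1/2$. An error of $\rho-1$ times the mean in degree $2d$ therefore amounts to an error $O((\rho-1)n^{j-d})$ in degree $2j$.
\end{ex}

Linear lifts have trouble with quadratics ($j=1$), and semidefinite lifts have trouble with quartics ($j=2$). Our main theorem covers both.

\begin{thm}\label{main}
There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $j\in\{1,2\}$, $d\ge j$ and $\rho>1$, and suppose that
$$\varepsilon:=(\rho-1)\Big(\frac{4d}{n}\Big)^{d-j}\le1 .$$
Then
$$\log s_j\ \ge\ \Big(\frac1{2j}-\frac{C}{\log n}\Big)\,n\log\frac1\varepsilon-Cn\log\log\frac n\varepsilon .$$
\end{thm}

The coefficients $1/2$ and $1/4$ are optimal, as the next theorem shows.

\begin{thm}\label{upper}
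Let $n\ge6$, $d\ge2$, $\rho>1$ and $X=1+n^d/(\rho-1)$. For an absolute constant $C$,
$$s_1\le C^{dn}\Big(1+\frac{n^{d-1}}{\rho-1}\Big)^{n/2},\qquad s_2\le C^{dn}\,(X\log 2X)^{n/4}.$$
\end{thm}

Substituting into the two theorems gives the following. Its first part is the setting of \cite{ergur}.

\begin{cor}\label{cor}
Let $n\to\infty$.
\begin{enumerate}
\item Let $\rho=c^d$ with $c>1$ fixed, and let $2\le d\le n^{o(1)}$. Then
$$\log s_1=(1+o(1))\,\frac{d-1}2\,n\log n .$$
If moreover $d\ge3$, then
$$(1-o(1))\,\frac{d-2}4\,n\log n\le\log s_2\le(1+o(1))\,\frac d4\,n\log n .$$
\item Let $d\ge2$ be fixed and $\rho=1+\delta$ with $\log(1/\delta)/\log n\to\infty$. Then $s_1=\delta^{-(1+o(1))n/2}$ and $s_2=\delta^{-(1+o(1))n/4}$.
\end{enumerate}
\end{cor}

Thus $s_2=s_1^{1/2+o(1)}$ in part (2), and also in part (1) when $d\to\infty$. For fixed $d$ and $\rho$ we do not close the gap between $d-2$ and $d$. If size is measured by the order of a single matrix inequality, our lower bound becomes $\sqrt{s_2}$, and we do not know whether that is sharp.

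The fourth power has appeared before for particular programs. The sum of squares hierarchy has optimal error $k^{-4}$ at level $k$ on the hypercube \cite{blomenhofer} and on the torus \cite{zg}, and \cite{zb} has an analogue for separability. The lower bounds there rescale a quartic which is not a sum of squares, and so does ours. The new difficulty is that an arbitrary lift has no degree and no smoothness. Theorem \ref{upper} adapts known methods, which are credited in the last section.

Section 2 collects the tools. Section 3 turns a lift into a convolution identity. Sections 4 and 5 prove Theorem \ref{main} for linear and for semidefinite lifts, and Section 6 proves Theorem \ref{upper}. The letters $c,C$ from now on denote positive absolute constants which may change between lines. Matrices carry the Frobenius norm, and an unmarked norm of a function is its $L^2$ norm.

\section{Factorizations and Radon Transforms}

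We use the factorization theorem of Gouveia, Parrilo and Thomas \cite{gpt}. Elements of $\mathcal C$ are viewed as block diagonal matrices.

\begin{thm}\label{gpt}
A convex body $K$ with the origin in its interior has a lift over $\mathcal C$ if and only if there are maps $A:K\to\mathcal C$ and $B:K^\circ\to\mathcal C$ with $1-\ell(g)=\Tr A(g)B(\ell)$. In particular, $K$ has a lift over $\mathcal C$ if and only if $K^\circ$ has one.
\end{thm}

Here $A(g)$ is any preimage of $g$ and $B(\ell)$ is any dual certificate for $\ell$. Both can be chosen semialgebraically, and hence measurably. We need an $L^2$ version of the rescaling of factorizations introduced in \cite{bdp}.

\begin{lem}\label{rescale}
Let $A$ and $B$ be measurable maps from two finite measure spaces to $\mathcal C$, and suppose $M(a,x)=\Tr A(a)B(x)$ is bounded. After discarding a null set from each space, the factors can be replaced by others with
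$$\norm A\,\norm B\le\sqrt{2\dim\mathcal C}\;\norm M .$$
\end{lem}

\begin{proof}
First consider one block of order $h$. If a nonzero vector is killed by almost all values of one factor, compress both factors to its orthogonal complement. So we may assume that there is no such vector. Then finitely many values of each factor have a positive definite sum, and so the other factor is bounded. The function
$$Y\mapsto\norm{\Tr(YA)}^2+\norm{\Tr(Y^{-1}B)}^2$$
on positive definite matrices tends to infinity with $\Tr Y+\Tr Y^{-1}$, so it has a minimizer. Passing to $Y^{1/2}AY^{1/2}$ and $Y^{-1/2}BY^{-1/2}$, we may assume that the minimizer is the identity. Stationarity gives
$$\int(\Tr A)A=\int(\Tr B)B=:Z .$$
Put $t=\Tr Z=\norm{\Tr A}^2=\norm{\Tr B}^2$. By Cauchy--Schwarz,
$$t^2/h\le\Tr Z^2=\iint(\Tr A)(\Tr B)M\le t\norm M .$$
Hence $\norm A^2$ and $\norm B^2$ are at most $t\le h\norm M$.

In general write $M=\sum_iM_i$ according to the blocks, and rescale each block. As $M_i\ge0$, we have $\sum_i\norm{M_i}^2\le\norm M^2$. So $\norm A^2$ and $\norm B^2$ are at most $\sum_ih_i\norm{M_i}\le(\sum_ih_i^2)^{1/2}\norm M$.
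\end{proof}

Our only source of smoothness is averaging along lines. For a Hilbert space valued $g\in L^2(\R^m\times[0,1])$ and $u\in\R^m$, define
$$\Rad_ug(z):=\int_0^1g(z-xu,x)\,dx .$$
This operator commutes with translations in $z$, and $\norm{\Rad_ug}\le\norm g$. The next lemma is the classical gain of half a derivative, with a constant independent of $m$.

\begin{lem}\label{radon}
Let $u$ be uniform in $[-N,N]^m$, and let $v$ be an independent random vector with $\E|\langle v,\zeta\rangle|\le\delta|\zeta|$ for all $\zeta$. Then
$$\E\norm{\Rad_ug(\cdot+v)-\Rad_ug}^2\le\frac{C\delta}N\norm g^2 .$$
\end{lem}

\begin{proof}
Taking Fourier transforms in $z$ gives
$$\widehat{\Rad_ug}(\zeta)=\int_0^1e^{-ix\langle u,\zeta\rangle}\hat g(\zeta,x)\,dx .$$
The variable $\langle u,\zeta\rangle$ is log-concave with variance $N^2|\zeta|^2/3$, so its density is at most $C/(N|\zeta|)$. By Plancherel's theorem in $x$,
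$$\E_u\norm{\widehat{\Rad_ug}(\zeta)}^2\le\frac C{N|\zeta|}\int_0^1\norm{\hat g(\zeta,x)}^2dx .$$
Multiply by $\E_v|e^{i\langle v,\zeta\rangle}-1|^2\le2\delta|\zeta|$ and integrate over $\zeta$.
\end{proof}

Finally we recall the theorem of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck} on parity equations.

\begin{thm}\label{xor}
There is $c_1>0$ such that for all large $m$ there are a system of equations $z_iz_{i'}z_{i''}=b$ on $\{\pm1\}^m$, each with three distinct indices and $b=\pm1$, and a linear functional $\widetilde\E$ on functions on $\{\pm1\}^m$, with the following properties.
\begin{enumerate}
\item Every point violates at least a third of the equations.
\item $\widetilde\E1=1$, and $\widetilde\E z_iz_{i'}z_{i''}=b$ for every equation.
\item $\widetilde\E g^2\ge0$ whenever $\deg g\le c_1m$.
\item $\widetilde\E$ has absolute value at most $1$ on monomials. Consequently $|\widetilde\E g|\le2^{m/2}\max|g|$ for all $g$.
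\end{enumerate}
\end{thm}

\section{From Lifts to Convolutions}

In this section and the next two, $j$ and $\varepsilon$ are as in Theorem \ref{main} and $n$ is large. We first choose a nonnegative polynomial $q$ of degree $2j$ on $\R^m$. For $j=1$, let $m=1$ and $q(z)=z^2$. For $j=2$, let $m=\lfloor n/\log^2n\rfloor$ and
$$q(z):=\operatorname{avg}\big[(z_iz_{i'}-bz_{i''})^2+(z_{i''}^2-1)^2\big]-\tfrac14 ,$$
where the average is over the equations of Theorem \ref{xor}. If the signs of $z\in\R^m$ violate an equation, its bracket is at least $z_{i''}^2+(z_{i''}^2-1)^2\ge3/4$. Hence $q\ge0$ on $\R^m$, while $\widetilde\E q=-1/4$.

With a small absolute constant $c_0$, set
$$k=n-1-m,\qquad p=\Big\lceil\frac n{\log n}\Big\rceil,\qquad N=\frac{c_0\,\varepsilon^{-1/2j}}{\sqrt n},\qquad T=nN .$$
Note that $T\ge c_0\sqrt n\ge5$. We call a measurable function $F$ on $\R^m$ \emph{admissible} if $0\le F\le q+\frac18$, if $F=q+\frac18$ on $[-T,T]^m$, and if $F$ vanishes outside $[-3T,3T]^m$.

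Let $\bu=(u_1,\dots,u_k)$ consist of independent uniform points of $[-N,N]^m$. For a function $B$ on $\R^m\times[0,1]^k$, put
$$\Rad_\bu B(z):=\int_{[0,1]^k}B\Big(z-\sum_ix_iu_i,\,x\Big)\,dx .$$
Thus $\Rad_\bu=\Rad_{u_k}\cdots\Rad_{u_1}$, where $\Rad_{u_i}$ integrates out $x_i$.

\begin{lem}\label{reduction}
There are PSD matrix valued functions $A(\bu,a)$ and $B(y,x)$, where $a,y\in\R^m$ and $x\in[0,1]^k$, such that
$$F_\bu(z):=\int\Tr\big[A(\bu,a)\,\Rad_\bu B(a+z)\big]\,da$$
is admissible for almost every $\bu$, and
$$\norm A\,\norm B\le\sqrt{s_j}\,(n/\varepsilon)^{Cm}.$$
Here $\norm A^2=\E_\bu\int\norm{A(\bu,a)}^2da$. For $j=1$ the matrices are diagonal.
\end{lem}

\begin{proof}
Take a $\rho$-approximation $K$ with a lift of size $s_j$. Let $f\in Pos_{n,2d}$ have mean $\bar f>0$, and let $Z\ne0$ be a point of $\R^n$. Then $f/\bar f-r\in K$, and $g\mapsto-g(Z/|Z|)/\rho$ belongs to $K^\circ$. By Theorem \ref{gpt}, the kernel
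\begin{equation}\label{slack}
f(Z)+(\rho-1)\bar f\,|Z|^{2d}
\end{equation}
factors through the cone of the lift.

Write $Z=(Z_0,Y,x)\in\R\times\R^m\times\R^k$ and $t=Z_0/\sqrt n$. For $a\in[-2T,2T]^m$, consider the nonnegative form
$$f_{\bu,a}(Z):=t^{2d}\,q\Big(\frac{NY+\sum_ix_iu_i-ta}{t}\Big).$$
It equals $t^{2d-2j}$ times a combination of products of $2j$ linear forms. The coefficients of this combination have bounded absolute sum, and each linear form has norm at most $\sqrt{5n}\,N$. By Cauchy--Schwarz, the standard Gaussian mean of $f_{\bu,a}$ is at most $C(2d/n)^{d-j}(nN^2)^j$. Its mean on the sphere is at most $n^{-d}$ times this.

We evaluate \eqref{slack} at $Z=(\sqrt n,y/N,x)$ with $y\in[0,N]^m$ and $x\in[0,1]^k$. Here $|Z|^2\le2n$, and for small $c_0$,
$$(\rho-1)\bar f_{\bu,a}(2n)^d\le C\varepsilon(nN^2)^j\le\tfrac18 .$$
So the second term of \eqref{slack} is $\frac18\theta_1(\bu,a)\theta_2(y,x)$ with $\theta_1,\theta_2\in[0,1]$. Since $1-\theta_1\theta_2=(1-\theta_1)+\theta_1(1-\theta_2)$, two extra scalar blocks raise this term to $\frac18$. After scaling we have a factorization of size $s_j+2$,
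$$\Tr A(\bu,a)B(y,x)=N^{-m}\Big[q\Big(y+\sum_ix_iu_i-a\Big)+\tfrac18\Big].$$
The right side has $L^2$ norm at most $CT^4(4n)^{m/2}$, so Lemma \ref{rescale} gives the bound on $\norm A\,\norm B$. Extend $A$ and $B$ by zero. A change of variables gives
$$F_\bu(z)=\big(q(z)+\tfrac18\big)\,\mathbb P_{y,x}\Big\{y+\sum_ix_iu_i-z\in[-2T,2T]^m\Big\}$$
with $y,x$ uniform. This is admissible because $y+\sum_ix_iu_i\in[-T,T]^m$.
\end{proof}

\section{Limits of Approximation with Linear Lifts}

Each Radon transform lets us factor out one step of a random walk, up to a small nonnegative remainder. After many steps, $F_\bu$ is too spread out to have the sharp minimum of $z^2+\frac18$.

\begin{proof}[Proof of Theorem \ref{main} for $j=1$]
Let $\delta=p^{-1/2}$, and let $\nu$ be the uniform measure on $\{\pm\delta\}$. For a function $g$ on $\R$ with nonnegative diagonal matrices as values, define entrywise
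$$g'(z)=\min\{g(z-\delta),g(z+\delta)\},\qquad g''=g-\nu*g' .$$
Then $g''(z)=\frac12\sum_\pm(g(z)-g(z\pm2\delta))_+$. So $g'$ and $g''$ are nonnegative, $\norm{g'}\le\norm g$, and $\norm{g''}\le\norm{g(\cdot+2\delta)-g}$.

Apply $\Rad_{u_1},\dots,\Rad_{u_k}$ to $B$ in turn. After each transform, split every piece in this way, with the remaining $x_i$ as parameters. The pieces which enter step $i$ are independent of $u_i$. Lemma \ref{radon} therefore gives
$$\Rad_\bu B=\sum_{I\subseteq[k]}\nu^{*|I|}*g_I,\qquad g_I\ge0,\qquad\E\norm{g_I}^2\le\theta^{k-|I|}\norm B^2 ,$$
where $\theta=C\delta/N\le C\sqrt{\varepsilon\log n}$. We may assume $\theta\le1$, since otherwise the theorem is trivial. Separating the terms with $|I|\ge p$ from the others, we obtain $F_\bu=\nu^{*p}*F_1+F_0$, where $F_1\ge0$ is bounded and, by Cauchy--Schwarz,
\begin{equation}\label{lperror}
\E\norm{F_0}_\infty\le2^k\theta^{(k-p)/2}\norm A\,\norm B .
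\end{equation}

Fix an even Schwartz probability density $\varphi$ with variance at most $1/2$ and compactly supported Fourier transform. Define $D$ by
$$\hat D(\zeta)=\hat\varphi(\zeta)/\cos^p(\delta\zeta).$$
As $p\to\infty$, this converges with all derivatives to $\hat\varphi(\zeta)e^{\zeta^2/2}$. Hence $|D(z)|\le C(1+|z|)^{-4}$ for large $n$. We have $D*\nu^{*p}=\varphi$, and $\nu^{*p}$ has variance $1$. So $\int D=1$ and $\int z^2D\le-\frac12$. Since $F_\bu$ is admissible,
$$\int\varphi F_1+\int DF_0=\int DF_\bu\le-\frac12+\frac18+\frac CT\le-\frac14 .$$
The first integral is nonnegative, so $\norm{F_0}_\infty\ge c$ for almost every $\bu$. By \eqref{lperror} and Lemma \ref{reduction},
$$s_1\ge4^{-k}(n/\varepsilon)^{-C}\,(C\varepsilon\log n)^{-(k-p)/2}.$$
As $k-p\ge n-Cn/\log n$, the theorem follows.
\end{proof}

\section{Limits of Approximation with Semidefinite Lifts}

Now $j=2$. PSD matrices have no minimum operation, so the previous splitting is not available. We show instead that a small lift would make a slight smoothing of $F_\bu$ almost the squared norm of a function with low frequencies only. We begin by showing that this is impossible.

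\subsection{Admissible Functions Have No Smooth Square Root}

Let
$$\phi(z):=\prod_{i=1}^m c_m\Big(\frac{\sin z_i}{z_i}\Big)^m ,$$
normalized so that $\int\phi^2=1$. Then $c_m^2\le C\sqrt m$, and $\hat\phi$ is supported in $[-m,m]^m$. Under the density $\phi^2$ the coordinates are independent and symmetric, and their second and fourth moments tend to $0$.

\begin{lem}\label{noroot}
There is an absolute $\eta\in(0,\frac12)$ such that the following holds for large $m$. Let $F$ be admissible, and let $S$ be a Hilbert space valued $L^2$ function on $\R^m$ whose Fourier transform is supported in $\{|\zeta|\le\eta\sqrt m\}$. Then
$$\sup_z\Big|\,\norm{S(z)}-\sqrt{F*\phi^2(z)}\,\Big|>4^{-m}.$$
\end{lem}

\begin{proof}
Suppose not, and fix $z\in\{\pm1\}^m$. The entire function $s(t)=S(tz)$ is bounded by a multiple of $e^{\eta m|\operatorname{Im}t|}$. On the real line $\norm{s(t)}\le C(1+t^2)$, because $F\le q+\frac18$. The Phragm\'en--Lindel\"of principle for $s(t)e^{\pm i\eta mt}/(t\pm i)^2$ in the two half planes gives
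$$\norm{s(t)}\le C(1+|t|)^2e^{\eta m|t|}\qquad(t\in\mathbb C).$$
Let $S_0$ be the Taylor polynomial of $S$ at the origin of degree $\lfloor c_1m\rfloor$. For small $\eta$, Cauchy's estimates on $|t|=1/\eta$ give
$$\norm{S(z)-S_0(z)}\le Ce^m\eta^{c_1m-2}\le4^{-m}.$$

Next, $F=q+\frac18$ on $[-5,5]^m$. So $F*\phi^2(z)$ differs from $q*\phi^2(z)+\frac18$ by at most $Cm^{3/2}\int_4^\infty t^{4-2m}dt\le4^{-m}$. Expanding the brackets in $q$ shows that $q*\phi^2-q$ is a constant $\gamma_m$ on $\{\pm1\}^m$, with $\gamma_m\to0$. Altogether,
$$\norm{S_0(z)}^2=q(z)+\tfrac18+\gamma_m+O(4^{-m})\qquad\text{on }\{\pm1\}^m .$$
The left side is a sum of squares of real polynomials of degree at most $c_1m$. Applying $\widetilde\E$ gives $0\le-\frac18+o(1)$, a contradiction.
\end{proof}

\subsection{Weighted Factorizations}

Put $\Lambda=\eta\sqrt m$ and $L=\lceil\log^4(n/\varepsilon)\rceil$. We may assume $N\Lambda/L\ge4$, since otherwise the theorem is trivial. Let $\lambda=2^J$ be the largest power of two with $\lambda^2\le N\Lambda/L$. Then $1\le J\le L$ and
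\begin{equation}\label{lambda}
c\,\varepsilon^{-1/4}\log^{-5}(n/\varepsilon)\le\lambda^2\le1/\varepsilon .
\end{equation}
Let $\chi\in\R^{L+1}$ be the unit vector with $\chi(w)$ proportional to $\binom Lw$, $0\le w\le L$. For $0\le\mu\le J$, define
$$\alpha_\mu=2^\mu,\qquad\beta_\mu=\lambda^2/2^\mu,\qquad W_\mu=\sqrt{\alpha_\mu}\,\chi\chi^T+\sqrt{\beta_\mu}\,(I-\chi\chi^T).$$
We also write $W_\mu$ for $I\otimes W_\mu$.

After each Radon transform we refactor a weighted Gram matrix. To our knowledge, refactoring one coordinate at a time goes back to \cite{openai}. The splitting of a matrix into the squared mean and the variance of its square root is used in \cite{kl}. The additional step here is a division into branches $\mu$, on each of which the two weights have product $\alpha_\mu\beta_\mu=\lambda^2$. This is what produces the sharp exponent.

\begin{lem}\label{step}
Let $G(0),\dots,G(L)$ be PSD matrices on $\R^h$, and let $w,w'$ be independent with law $\chi^2$. There are PSD matrices $H_0,\dots,H_J$ on $\R^h\otimes\R^{L+1}$, depending measurably on $G$, such that the diagonal blocks of $\sum_\mu H_\mu$ are $\chi(w)^2G(w)$, and
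$$\sum_\mu\norm{W_\mu H_\mu W_\mu}^2\le4\,\E\norm{G(w)}^2+25\lambda^2\,\E\norm{G(w)-G(w')}^2 .$$
\end{lem}

\begin{proof}
Abbreviate $G=G(w)$ and $G'=G(w')$, let $b,b'$ be their PSD square roots, and let $\Xi=\E\norm{G-G'}^2$. Put
$$P=(\E b)^2,\qquad Q=\tfrac12\E(b-b')^2,\qquad\bar G=\E G=P+Q .$$
We first claim that
\begin{equation}\label{overlap}
\Tr PQ+\Tr Q^2=\Tr\bar GQ\le\Xi .
\end{equation}
Let $\Sigma=b+b'$ and $\Delta=b-b'$. We have $G-G'=\frac12(\Sigma\Delta+\Delta\Sigma)$ and $\Tr\Sigma\Delta\Sigma\Delta\ge0$, so $\Tr\Sigma^2\Delta^2\le2\norm{G-G'}^2$. In an eigenbasis of $\Delta$ we have $(\Sigma^2)_{ii}\ge\Sigma_{ii}^2\ge\Delta_{ii}^2$, so $\Tr\Delta^4\le\Tr\Sigma^2\Delta^2$. Since $G+G'=\frac12(\Sigma^2+\Delta^2)$, symmetry gives $\E\Tr G\Delta^2\le\Xi$. Moreover,
$$\E\Tr(\bar G-G)\Delta^2\le\big(\E\norm{\bar G-G}^2\big)^{1/2}\big(\E\Tr\Delta^4\big)^{1/2}\le\sqrt{\Xi/2}\,\sqrt{2\Xi}=\Xi .$$
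Adding the last two bounds proves \eqref{overlap}.

We now split $\R^h$ according to the ratio of $Q$ to $P$. Start with $E_0=\R^h$. For $\mu<J$, compress $\beta_\mu Q-\alpha_\mu P$ to $E_\mu$. Let $\Pi_\mu$ project onto the span of its eigenvectors with nonpositive eigenvalues, and let $E_{\mu+1}$ be the span of the others. Let $\Pi_J$ project onto $E_J$. Then $\sum_\mu\Pi_\mu=I$, and the matrices $P_\mu=\Pi_\mu P\Pi_\mu$ and $Q_\mu=\Pi_\mu Q\Pi_\mu$ satisfy
\begin{equation}\label{ratio}
\beta_\mu Q_\mu\preceq\alpha_\mu P_\mu\quad(\mu<J),\qquad\alpha_\mu P_\mu\preceq4\beta_\mu Q_\mu\quad(\mu>0).
\end{equation}
At each split, the off-diagonal block of $Q$ is $\alpha_\mu/\beta_\mu$ times that of $P$. These blocks contribute a nonnegative amount to the trace of the product. Hence $\sum_\mu\Tr P_\mu Q_\mu\le\Tr PQ$.

Let $\mathbf b$ be the column of blocks $\chi(w)G(w)^{1/2}$, and set $H_\mu=\mathbf b\,\Pi_\mu\mathbf b^T$. The sum $\mathbf b\mathbf b^T$ has the required diagonal blocks. Since $\mathbf b^TW_\mu^2\mathbf b=\alpha_\mu P+\beta_\mu Q$, we have
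$$\norm{W_\mu H_\mu W_\mu}^2=\norm{\alpha_\mu P_\mu+\beta_\mu Q_\mu}^2 .$$
By \eqref{ratio}, this is at most $4\norm P^2\le4\,\E\norm G^2$ for $\mu=0$, and at most $25\lambda^2\Tr Q^2$ for $\mu=J$. For the other $\mu$ it is at most $\Tr(2\alpha_\mu P_\mu)(5\beta_\mu Q_\mu)=10\lambda^2\Tr P_\mu Q_\mu$. Sum over $\mu$ and use \eqref{overlap}.
\end{proof}

Let $v_1,\dots,v_k\sim\mathcal N(0,\Lambda^{-2}I_m)$ be independent of each other and of $\bu$, and let $V$ be the matrix with these columns. From now on $\mu\in\{0,\dots,J\}^k$ and $w\in\{0,\dots,L\}^k$ are multi-indices, and $W_\mu=W_{\mu_1}\otimes\dots\otimes W_{\mu_k}$.

\begin{lem}\label{iterate}
For almost every $(\bu,V)$ there are PSD matrices $\Gamma_\mu(y)$ on $(\R^{L+1})^{\otimes k}$, $y\in\R^m$, with
$$F_\bu(z)=\sum_{\mu,w}\Gamma_\mu(z-Vw)_{ww}.$$
They can be chosen so that $\mathcal E:=\sum_\mu\int\Tr\big(W_\mu\Gamma_\mu(y)W_\mu\big)dy$ satisfies
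$$\E\,\mathcal E\le(CL)^{2k}(n/\varepsilon)^{Cm}\sqrt{s_2}.$$
\end{lem}

\begin{proof}
For $i=0,\dots,k$ we construct PSD valued functions $H_\mu(y,x_{i+1},\dots,x_k)$, with multi-indices of length $i$, which depend only on $u_1,v_1,\dots,u_i,v_i$. Suppressing the variables $x$, they will satisfy
\begin{gather*}
\Rad_{u_i}\cdots\Rad_{u_1}B(z)=\sum_{\mu,w}H_\mu\Big(z-\sum_{l\le i}w_lv_l\Big)_{ww},\\
\E\sum_\mu\norm{W_\mu H_\mu W_\mu}^2\le C^i\norm B^2 .
\end{gather*}
For $i=0$ take $B$. To pass from $i$ to $i+1$, put $g_\mu=W_\mu(\Rad_{u_{i+1}}H_\mu)W_\mu$. At each $y$, apply Lemma \ref{step} to the matrices $g_\mu(y+lv_{i+1})$, $0\le l\le L$. Conjugate the resulting matrices by $W_\mu^{-1}\otimes I$, and call them $H_{\mu0}(y),\dots,H_{\mu J}(y)$. The identity is preserved because $\sum_l\chi(l)^2=1$. For the inequality, integrate the bound of Lemma \ref{step} and use Lemma \ref{radon} with $\delta=L/\Lambda$. The left side grows by a factor of at most $4+C\lambda^2L/(N\Lambda)\le C$.

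With $i=k$, define the PSD matrices
$$\Gamma_\mu(y)_{ww'}:=\int\Tr\big[A(\bu,a)H_\mu(a+y)_{ww'}\big]\,da .$$
They satisfy the formula for $F_\bu$. By Cauchy--Schwarz, for every $y$,
$$\Tr\big(W_\mu\Gamma_\mu(y)W_\mu\big)\le(L+1)^{k/2}\norm{A(\bu,\cdot)}\,\norm{W_\mu H_\mu W_\mu}.$$
Since $\Gamma_\mu(y)_{ww}\le F_\bu(y+Vw)$, the function $\Gamma_\mu$ vanishes outside a set of volume $(L+1)^k(6T)^m$. Integrating, summing over the $(J+1)^k$ values of $\mu$, and using Cauchy--Schwarz again, we get
$$\E\,\mathcal E\le(6T)^m(L+1)^{3k/2}(J+1)^{k/2}C^k\norm A\,\norm B .$$
Lemma \ref{reduction} completes the proof.
\end{proof}

\subsection{Localizing the Frequencies}

Put $\kappa=1/(6e^4\log n)$, and write $|t|_\circ$ for the distance from $t$ to $2\pi\mathbb Z$. We call $V$ \emph{good} if for every $\zeta\in[-2m,2m]^m$ with $|\zeta|\ge\Lambda$, fewer than $p$ indices $i$ satisfy $|\langle v_i,\zeta\rangle|_\circ<2\kappa$.

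\begin{lem}\label{good}
$V$ is good with probability at least $1/2$.
\end{lem}

\begin{proof}
With probability at least $1-ne^{-cm}$, all $|v_i|\le2/\eta$. The set of $\zeta$ in question has a $(\kappa\eta/2)$-net with at most $n^{2m}\le e^{2p}$ points. It suffices to check the condition on the net, with $3\kappa$ in place of $2\kappa$. For a point of the net, the $\langle v_i,\zeta\rangle$ are independent Gaussians of variance at least $1$, so their densities modulo $2\pi$ are at most $1$. The condition fails at this point with probability at most $\binom kp(6\kappa)^p\le e^{-3p}$. A union bound finishes the proof.
\end{proof}

\begin{lem}\label{energy}
If $V$ is good and $F_\bu$ is admissible, then $\mathcal E\ge4^{-k}(16m)^{-m}\lambda^{k-p}$.
\end{lem}

\begin{proof}
Let $\mathbb T=\R/2\pi\mathbb Z$ carry its probability measure. For $\xi\in\mathbb T^k$, define
$$\omega_\mu(\xi):=\prod_{|\xi_i|_\circ<\kappa}\alpha_{\mu_i}\prod_{|\xi_i|_\circ\ge\kappa}\beta_{\mu_i},\qquad\Omega_\mu:=\{\xi:\omega_\mu(\xi)<\lambda^{k-p}\}.$$
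The set $\Omega_\mu$ is open. We record two properties of these weights.

First, let $\xi,\xi'\in\Omega_\mu$. Each index contributes a factor of at least $1$ to $\omega_\mu(\xi)\omega_\mu(\xi')$. It contributes at least $\lambda^2$ unless both $|\xi_i|_\circ$ and $|\xi_i'|_\circ$ are less than $\kappa$. So $|\xi_i-\xi_i'|_\circ<2\kappa$ for more than $p$ indices. As $V$ is good, each of the open sets
$$Z_{\mu,\xi}:=\{\zeta\in(-m,m)^m:\xi+V^T\zeta\in\Omega_\mu\},\qquad\xi\in\mathbb T^k,$$
has diameter at most $\Lambda$.

Second, every family $e=(e_w)$ of vectors in a Hilbert space satisfies
\begin{equation}\label{transfer}
\int_{\mathbb T^k}\omega_\mu(\xi)\,\Big\lVert\sum_we_w\exp(-i\langle\xi,w\rangle)\Big\rVert^2d\xi\le4^k\norm{W_\mu e}^2 .
\end{equation}
This compares two tensor products of PSD forms, so it suffices to check $k=1$ with scalar $e_w$. For $|\xi|_\circ\ge\kappa$, the choice of $L$ and \eqref{lambda} give
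$$|\hat\chi(\xi)|^2\le(2L+1)\cos^{2L}(\xi/2)\le(2L+1)\exp(-L\kappa^2/4)\le\lambda^{-2}.$$
Write $e=t\chi+e'$ with $e'\perp\chi$. The left side of \eqref{transfer} is then at most $2|t|^2(\alpha_\mu+\beta_\mu\lambda^{-2})+2\beta_\mu\norm{e'}^2\le4\norm{W_\mu e}^2$.

Now we build the square root. Let $\Psi_\mu(y,w)$ be the square integrable function of $y'\in\R^m$ given by $\phi(y-y')$ times the row $w$ of $\Gamma_\mu(y')^{1/2}$. For fixed $y$, these vectors have Gram matrix $(\Gamma_\mu*\phi^2)(y)$. As functions of $y$, they have frequencies in $[-m,m]^m$. Put
$$\Phi_{\mu,\xi}(z):=\sum_w\Psi_\mu(z-Vw,w)\exp(-i\langle\xi,w\rangle),$$
and regard $\Phi(z)=(\Phi_{\mu,\xi}(z))_{\mu,\xi}$ as one vector, with the $L^2$ norm in $(\mu,\xi)$. By Parseval's identity and Lemma \ref{iterate},
$$\norm{\Phi(z)}^2=F_\bu*\phi^2(z).$$
The Fourier transform in $z$ is
$$\hat\Phi_{\mu,\xi}(\zeta)=\sum_w\hat\Psi_\mu(\zeta,w)\exp(-i\langle\xi+V^T\zeta,w\rangle).$$
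Write $\Phi=\Phi'+\Phi''$, where $\Phi'_{\mu,\xi}$ keeps the frequencies in $Z_{\mu,\xi}$. The remaining frequencies satisfy $\omega_\mu(\xi+V^T\zeta)\ge\lambda^{k-p}$. Translating $\xi$ by $V^T\zeta$ and using \eqref{transfer} and Plancherel's theorem, we get
$$\int\norm{\Phi''(z)}^2dz\le\lambda^{p-k}4^k\sum_\mu\int\norm{W_\mu\Psi_\mu(y,\cdot)}^2dy=\lambda^{p-k}4^k\mathcal E .$$
Since $\Phi''$ has frequencies in $[-m,m]^m$, it follows that
$$\sup_z\norm{\Phi''(z)}^2\le m^m\lambda^{p-k}4^k\mathcal E .$$

Finally, let $\zeta_{\mu,\xi}$ be the first point of $Z_{\mu,\xi}$ in a fixed enumeration of $\mathbb Q^m$, or $0$ if this set is empty. Define
$$S_{\mu,\xi}(z):=\exp(-i\langle\zeta_{\mu,\xi},z\rangle)\,\Phi'_{\mu,\xi}(z).$$
Then $\norm{S(z)}=\norm{\Phi'(z)}$, and all frequencies of $S$ have length at most $\Lambda=\eta\sqrt m$. Lemma \ref{noroot} gives $\sup_z\norm{\Phi''(z)}>4^{-m}$, which is the claim.
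\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $j=2$]
Lemmas \ref{good} and \ref{energy} bound $\E\,\mathcal E$ from below, and Lemma \ref{iterate} bounds it from above. Together they give
$$\log s_2\ge(k-p)\log\lambda^2-Cn\log L-Cm\log(n/\varepsilon).$$
Now use \eqref{lambda}, $k-p\ge n-Cn/\log n$, and $m\le n/\log^2n$.
\end{proof}

\section{Approximation Polytopes and Spectrahedra}

In this section $\norm\cdot_p$ denotes the norm of $L^p(\sigma)$. For $f\in P_{n,2d}$ we use the standard inequalities
\begin{equation}\label{norms}
\norm f_4\le3^d\norm f_2,\quad\norm f_2\le9^d\norm f_1,\quad\norm f_\infty\le\sqrt{\dim P_{n,2d}}\,\norm f_2 .
\end{equation}
The first is Gaussian hypercontractivity in polar coordinates. The second follows from it by H\"older's inequality $\norm f_2^3\le\norm f_1\norm f_4^2$. The third is the reproducing kernel bound, see \cite[Lemma 3.1]{ergur}. Note that $\dim P_{n,2d}\le n^{2d}$.

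\subsection{Polytopes from Cubature}

As in \cite{cv}, we combine a cubature rule with the polynomial kernels of Fang and Fawzi \cite{ff}. Fix $y\in S^{n-1}$ and write $t=\langle x,y\rangle$. The maximum of $\int t\,\psi(t)^2d\sigma$, over polynomials $\psi$ of degree at most $\ell$ with $\int\psi(t)^2d\sigma=1$, is the largest zero of the Gegenbauer polynomial of degree $\ell+1$. This zero is at least $1-Cn^2/\ell^2$, see \cite{ff}. So for $0<\theta\le1/(2d)$ and $\ell=\lceil Cn/\sqrt\theta\rceil$ there is such a $\psi$ with $\int(1-t^2)\psi^2d\sigma\le\theta$.

\begin{proof}[Proof of Theorem \ref{upper} for $s_1$]
By Tchakaloff's theorem, $\sigma$ has a cubature rule with positive weights, exact up to degree $2\ell+8d$, with at most $\binom{2\ell+8d+n}n\le(Cd/\sqrt\theta)^n$ nodes. Let $K+r$ be the set of forms of mean $1$ which are nonnegative at the nodes. It contains $\Pos_{n,2d}$.

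Let $f\in K+r$. H\"older's inequality for the cubature rule gives $\norm f_2^3\le\norm f_4^2$, so $\norm f_2\le9^d$. On the sphere, the average of $f$ over the stabilizer of $y$ equals $f(y)t^{2d}+(1-t^2)g$ for some $g\in P_{n,2d-2}$. We have
$$\dim P_{n,2d}\cdot\int t^{4d}d\sigma\le\frac{(4d-1)!!}{(2d)!}\le4^d ,$$
so \eqref{norms} gives $\norm{(1-t^2)g}_2\le C^d$. Also $\norm{(1-t^2)^{-1}}_2\le2$ for $n\ge6$. Hence $\norm g_1\le C^d$, and $\norm g_\infty\le C^dn^{d-1}$ by \eqref{norms}. The cubature rule now yields
$$0\le\int f\psi^2d\sigma\le f(y)\int t^{2d}\psi^2d\sigma+C^dn^{d-1}\theta .$$
Since $\int t^{2d}\psi^2d\sigma\ge1-d\theta\ge\frac12$, we get $f(y)\ge-2C^dn^{d-1}\theta$. So $K$ is a $\rho$-approximation when $\theta$ is the smaller of $1/(2d)$ and $(\rho-1)/(2C^dn^{d-1})$.
\end{proof}

\subsection{Fewer Variables with Semidefinite Constraints}

On a cap of radius $\tau$, a moment relaxation of degree four has error about $\tau^4$. This principle is due to Fefferman and Phong \cite{fp}. Polynomial versions appear in \cite{zg} and \cite{zb}, with constants polynomial in $n$. We use a variant whose loss is logarithmic in $\tau$.

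\begin{lem}\label{local}
Let $0<\tau\le1/8$. Let $F\ge0$ be a polynomial on $\R^n$ whose derivatives of order $i\le4$ have norm at most $3\tau^{i-4}$, as multilinear forms, on the ball of radius $1/\tau$. Let $\mathcal L$ be a signed measure on the unit ball, of mass $1$ and total variation at most $2$, with $\mathcal L(g^2)\ge0$ whenever $\deg g\le2$. Then $\mathcal L(F)\ge-C\log(1/\tau)$.
\end{lem}

\begin{proof}
Let $b$ be the barycenter of $\mathcal L$, so $|b|\le2$. We use coordinates $w$ centered at $b$. Let $a+F_1+F_2+F_3$ be the cubic Taylor polynomial of $F(b+w)$. It differs from $F(b+w)$ by at most $|w|^4$ when $|w|\le1/(2\tau)$, and its absolute value is at most $C|w|^4$ for larger $w$. Therefore
$$a+F_1+F_2+F_3+C|w|^4\ge0\quad\text{on }\R^n .$$
Averaging this at $\pm2w$ and $\mp w$, with weights $\frac13$ and $\frac23$, removes $F_1$ and gives
\begin{equation}\label{cubic}
|F_3(w)|\le a+F_2(w)+C|w|^4 .
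\end{equation}
Taking $|w|^4=a+1$ shows that, for a suitable $C$, the quadratic form $Q=F_2+C\sqrt{a+1}\,|w|^2$ is at least $\sqrt{a+1}\,|w|^2$. Taking $w=Q(e)^{1/2}e$ in \eqref{cubic} then gives $|F_3(e)|\le CQ(e)^{1/2}$ for unit vectors $e$.

The eigenvalues of $Q$ lie in $[1,C\tau^{-2}]$. Let $w_i$ be the component of $w$ belonging to the eigenvalues in $[4^i,4^{i+1})$, and let $w_{\le i}=w_0+\dots+w_i$. There are at most $C\log(1/\tau)$ components, and $|F_3(w_{\le i})|\le C2^i|w_{\le i}|^3$. By polarization,
$$F_3(w_{\le i})-F_3(w_{\le i-1})=2\langle2^iw_i,g_i(w)\rangle$$
for quadratic maps $g_i$ with $|g_i(w)|\le C|w|^2$. It follows that
$$Q+F_3+\sum_i|g_i|^2=\Big(Q-\sum_i4^i|w_i|^2\Big)+\sum_i|2^iw_i+g_i|^2$$
is a sum of squares. Since $\mathcal L(F_1)=0$ and $|w|\le3$ on the support of $\mathcal L$,
$$\mathcal L(F)\ge a-C\sqrt{a+1}-C\log(1/\tau)\ge-C\log(1/\tau).$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper} for $s_2$]
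Let $\mathcal Y$ be a $\frac\tau{2d}$-net of the sphere and $\mathcal V$ a $\frac1{8d^2}$-net of the unit ball, with $|\mathcal Y|\le(Cd/\tau)^n$ and $|\mathcal V|\le(Cd^2)^n$. Let $\mathcal M$ be the set of signed measures on $\mathcal V$ which satisfy the hypotheses of Lemma \ref{local}. By Markov's inequality, the supremum norm on the ball of a polynomial of degree at most $2d$ is at most twice its supremum norm on $\mathcal V$. By the Hahn--Banach theorem, evaluation at any point of the ball agrees on these polynomials with a signed measure on $\mathcal V$ of total variation at most $2$. This measure lies in $\mathcal M$, because $2d\ge4$.

Take the convex hull of the functionals
$$f\mapsto\int f\Big(y+\frac{\tau v}{2d}\Big)\,d\mathcal L(v),\qquad y\in\mathcal Y,\ \mathcal L\in\mathcal M,$$
and let $\mathcal B$ be its intersection with $\{\ell:\ell(r)=1\}$. Then $\mathcal B$ contains all evaluations at points of the sphere. It has a lift with $2|\mathcal V|+1$ nonnegative variables and one moment matrix of order $\binom{n+2}2$ for each $y\in\mathcal Y$. This lift has size at most $(Cd^3/\tau)^n$. By Theorem \ref{gpt}, the body
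$$K:=\Big\{g\in P_{n,2d}:\int g\,d\sigma=0,\ \ell(g)\ge-\rho\text{ for all }\ell\in\mathcal B\Big\}$$
has a lift of the same size, and $K\subseteq\rho(\Pos_{n,2d}-r)$.

Let $f\in\Pos_{n,2d}$, so that $\norm f_\infty\le(9n)^d$ by \eqref{norms}. By Banach's theorem, the symmetric multilinear form of $f$ has norm $\norm f_\infty$. Hence $F(v)=(9n)^{-d}\tau^{-4}f(y+\frac{\tau v}{2d})$ satisfies the hypotheses of Lemma \ref{local}. For every $\ell\in\mathcal B$ we obtain
$$\ell(f-r)\ge-1-C(9n)^d\tau^4\log(1/\tau).$$
The right side is at least $-\rho$ if $\tau=C^{-d}(X\log2X)^{-1/4}$ with $C$ large enough. For this $\tau$, the body $K$ is a $\rho$-approximation with a lift of the stated size.
\end{proof}

\begin{thebibliography}{99}

\bibitem{as} G. Aubrun and S. Szarek, \emph{Dvoretzky's theorem and the complexity of entanglement detection}, Discrete Analysis (2017), arXiv:1510.00578.

\bibitem{blomenhofer} A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.

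\bibitem{bdp} J. Bri\"et, D. Dadush and S. Pokutta, \emph{On the existence of 0/1 polytopes with high semidefinite extension complexity}, Math. Program. 153 (2015).

\bibitem{cv} S. Cristancho and M. Velasco, \emph{Harmonic hierarchies for polynomial optimization}, SIAM J. Optim. 34 (2024).

\bibitem{ergur} A. A. Erg\"ur, \emph{Approximating nonnegative polynomials via spectral sparsification}, arXiv:1612.06245.

\bibitem{ff} K. Fang and H. Fawzi, \emph{The sum-of-squares hierarchy on the sphere and applications in quantum information theory}, Math. Program. 190 (2021).

\bibitem{fawzi} H. Fawzi, \emph{On polyhedral approximations of the positive semidefinite cone}, arXiv:1811.09649.

\bibitem{fp} C. Fefferman and D. H. Phong, \emph{On positivity of pseudo-differential operators}, Proc. Nat. Acad. Sci. USA 75 (1978).

\bibitem{ghr} S. Gharibian, C. Hecht and D. Rudolph, \emph{Semidefinite extension complexity of the separable set, with applications to approximate disentanglers}, arXiv:2609.09033.

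\bibitem{gpt} J. Gouveia, P. A. Parrilo and R. R. Thomas, \emph{Lifts of convex sets and cone factorizations}, Math. Oper. Res. 38 (2013).

\bibitem{grigoriev} D. Grigoriev, \emph{Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity}, Theoret. Comput. Sci. 259 (2001).

\bibitem{kl} P. K. Kothari and A. D. Lin, \emph{Exponential lower bounds on semidefinite programming relaxations for CSPs}, arXiv:2612.02300.

\bibitem{lrs} J. R. Lee, P. Raghavendra and D. Steurer, \emph{Lower bounds on the size of semidefinite programming relaxations}, STOC 2015.

\bibitem{openai} OpenAI, \emph{Exponential PSD rank of positively shifted matching matrices}, preprint (2026), github.com/openai/math.

\bibitem{pp} N. Pelleriti and S. Pokutta, \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}, arXiv:2612.35578.

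\bibitem{scheiderer} C. Scheiderer, \emph{Spectrahedral shadows}, SIAM J. Appl. Algebra Geom. 2 (2018).

\bibitem{schoenebeck} G. Schoenebeck, \emph{Linear level Lasserre lower bounds for certain $k$-CSPs}, FOCS 2008.

\bibitem{song} D. Song and P. A. Parrilo, \emph{On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones}, arXiv:2105.02080.

\bibitem{zb} J. A. Zeiss and M. Berta, \emph{The power of PPT in quantum de Finetti theorems}, arXiv:2612.25029.

\bibitem{zg} Zhao and Gan, arXiv:2610.26976, Lemma 10.6 and Theorems 10.9--10.10, as described in \cite{zb}.

\end{thebibliography}

\end{document}
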